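# Running Totals Are Not Sufficient for Differentially Private Online Learning in a Stochastic Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

The private algorithms of Hu, Huang, Mehta and Hegde add noise to a batch of rewards and then discard the batch. Those authors suggest using instead the privacy that posterior sampling already provides. We determine what can be achieved without discarding data. Call an algorithm *cumulative* if it acts on fresh randomness, its own public history, and the exact reward total of each action, or equivalently the full posterior. Without privacy, this restriction costs nothing.

For bandits, we show that no anytime cumulative algorithm with pure differential privacy has logarithmic regret, however large $\epsilon$ is. More precisely, regret $O(g(T))$ is attainable if and only if $\sum_k 1/g(2^k)<\infty$, which rules out even $O(\ln T\ln\ln T)$. Logarithmic regret requires restarting the totals at a geometric rate, and restarting with ratio $\rho$ makes the price of privacy $\Theta(K\ln\rho\,\ln T/\epsilon)$.

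Under full information with many actions, the minimax regret of cumulative algorithms is $\Theta\big(\sqrt{T\ln K}+\epsilon^{-1}\ln K\,\ln(2H)\big)$, where $H=\min\{\epsilon T/\ln K,\,1/\epsilon\}$. Thus the extra logarithm in the bound of Hu et al., which was recently removed for a forgetful algorithm, is unavoidable for cumulative algorithms.

## 1 Introduction

A learner repeatedly chooses one of $K$ actions with Bernoulli rewards, and its choices must be differentially private with respect to the reward vectors. Without privacy, the learner only needs each action's number of observations and total reward. These statistics are sufficient and determine the posterior. They are all that UCB, Thompson Sampling and Follow-the-Leader use.

The private algorithms of Hu et al. (2021) keep different statistics. They split the rewards into epochs of doubling length and use each epoch once. We ask whether this departure from sufficiency is needed.

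**(I) Bandit setting.** Anytime-Lazy-UCB and Lazy-DP-TS (Hu et al., 2021) do not know the horizon and have the optimal regret $O\big(\sum_{j:\Delta_j>0}\ln T/\min\{\Delta_j,\epsilon\}\big)$. Both rely on Laplace noise and forgetting. Hu et al. propose, as future work, to exploit the randomness of posterior samples. The most direct form of this proposal keeps the ordinary posterior and only changes how it is sampled. One could change the prior, temper the likelihood, sample less often or reuse old samples. No known lower bound excludes an optimal algorithm of this form.

**(II) Full information setting.** The bound of Hu et al. for their algorithm RNM-FTNL has a privacy term of order $\epsilon^{-1}\ln K\,\ln(\Delta_{\max}/\Delta_{\min})$ when $\epsilon\le\Delta_{\min}$. They trace the second logarithm to instances whose gaps double, and conjecture that it is unnecessary. Cesari and Colomboni (2026) confirmed this with another forgetful algorithm. It was not known whether forgetting plays any essential role in that rate.

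### 1.1 Preview of Results

In the bandit setting, every consistent, anytime, $\epsilon$-differentially private cumulative algorithm satisfies
$$\sum_{k\ \mathrm{large}}\frac1{\mathcal R(2^k)}<\infty \tag{1}$$
on every instance, where $\mathcal R$ is the regret. This holds for every $\epsilon<\infty$, and every rate that passes the test is attainable. For example, $\ln T\,(\ln\ln T)^{1.01}$ is attainable and $\ln T\ln\ln T$ is not. The obstruction needs all three of the conditions cumulative, anytime and pure privacy. If any one is dropped, $O(\ln T)$ regret is possible.

We derive (1) from an inequality that applies to *all* consistent private bandit algorithms. Each stretch of an arm's rewards that the algorithm treats as a single sum contributes $O(\epsilon)$ to the series. Logarithmic regret makes the series diverge at a definite rate, so it forces a definite rate of restarts. The doubling epochs of Hu et al. restart at this rate.

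Under full information, we construct instances with $m$ doubling scales of gaps on which cumulative algorithms have regret $\Omega(m\ln K/\epsilon)$. This matches the expression in the bound of Hu et al. and is $m$ times the unrestricted optimum. For $K\ge1/\epsilon$ we give a matching cumulative algorithm.

## 2 Problem Setting

### 2.1 Bandit and Full Information Settings

There are $K\ge2$ actions. The rewards $X_j(t)\in\{0,1\}$ are independent, with means $\mu_j\in(0,1)$, and the best action is unique. In round $t$ the learner plays $J_t$. It observes $X_{J_t}(t)$ under bandit feedback and the whole vector $X(t)$ under full information.

With gaps $\Delta_j=\max_i\mu_i-\mu_j$, the regret is $\mathcal R(T)=\mathbb E\sum_{t\le T}\Delta_{J_t}$. Let $N_j(T)$ be the expected number of plays of $j$ in $T$ rounds, and put $\mathcal R_j(T)=\Delta_jN_j(T)$. As in Shariff and Sheffet (2018), an anytime algorithm is *consistent* if $\mathcal R(T)=O(T^{3/4})$ on every instance.

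### 2.2 Differentially Private Online Learning

In round $t$ the algorithm publishes a message $Y_t$ that contains $J_t$. The case $Y_t=J_t$ is the model of Hu et al. Longer messages let an algorithm store noisy means or posterior samples, provided that its privacy guarantee covers them.

Any randomized algorithm is described by the conditional law of $Y_t$ given $Y_{1:t-1}$ and the rewards observed so far. There are finitely many reward histories, so these laws have densities $p_t$ with respect to a reference measure that does not depend on the rewards. For a reward table $x$, with one row per round, write $P_t(y\mid x)=\prod_{s\le t}p_s$ for the likelihood of the transcript $y_{1:t}$.

**Definition 1.** An algorithm is *$\epsilon$-DP* if $P_t(y\mid x)\le e^\epsilon P_t(y\mid x')$ for all $t$, all tables $x,x'$ that differ in one row, and almost all $y$.

We discard null sets and transcripts of likelihood zero. For each $t$ there are finitely many tables, so the inequality may be applied to tables chosen after seeing $y$.

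### 2.3 Cumulative Algorithms and Resets

**Definition 2.** An algorithm is *cumulative* if each $p_t$ depends on the rewards only through the total observed reward of each action.

A bandit algorithm *pools the window* $(a,b]$ of arm $j$, where $0\le a\le b\le\infty$, if the following holds. Whenever $j$ has been pulled $n\in(a,b]$ times, $p_t$ depends on the rewards of pulls $a+1,\dots,n$ only through their sum. Its dependence on all other rewards is unrestricted.

An algorithm *follows the reset schedule* $0=b_0<b_1<\cdots$ if it pools every window $(b_i,b_{i+1}]$ of every arm.

A cumulative bandit algorithm pools $(0,\infty)$. Anytime-Lazy-UCB and Lazy-DP-TS follow the schedule $b_i=2^i-1$.

A cumulative algorithm may use time and its past messages in any way. It may therefore be lazy, and it may add fresh noise of any kind. It may not keep a further secret, such as an old exact total or a persistent noise variable. The tree mechanism and the sparse vector technique keep such secrets and are in general not cumulative.

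Without privacy, the restriction is vacuous by the classical sufficiency argument (Bahadur, 1954). The conditional law of $J_t$ given the past actions and the totals does not depend on $\mu$. Sampling from it leaves the law of the actions unchanged.

## 3 Background and Related Work

### 3.1 Learning Under Bandit Feedback

**Optimal private algorithms.** Shariff and Sheffet (2018) proved an $\Omega(K\ln T/\epsilon)$ lower bound. Sajed and Sheffet (2019) matched it for a known horizon, and Hu et al. (2021) matched it with anytime algorithms.

The closest work to our bandit results is by Azize et al. (2025), who determine the asymptotic constant. They also refute a conjecture, which they attribute to Hu et al., that forgetting is necessary: their estimates use all past rewards. Those estimates are sums of separately noised totals of geometrically growing batches. In our terms, their algorithms still follow a geometric reset schedule. Our results show that this feature cannot be removed. Noisy summaries of old rewards may be kept, but the exact totals must be restarted.

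**Privacy from posterior sampling.** Ou et al. (2024) analyze Gaussian Thompson Sampling, which is cumulative, and prove a Gaussian differential privacy guarantee with parameter $O(\sqrt T)$. Hu et al. (2025) improve the trade-off using forgetful epochs. Both results are upper bounds for particular algorithms.

Our lower bound uses the change of measure of Lai and Robbins (1985) and a coupling of rewards, as earlier private lower bounds do. The new ingredient is Lemma 3.

### 3.2 Learning Under Full Information

Hu et al. (2021) and Asi et al. (2023) obtained regret $O(\sqrt{T\ln K}+\ln K\ln T/\epsilon)$. Wu and Wang (2025) reduced the privacy term to $\ln^2K/\epsilon$, and to $\ln K/\epsilon$ for deterministic rewards. Cesari and Colomboni (2026) proved the optimal bound $O(\ln K/\Delta_{\min}+\ln K/\epsilon)$. Our upper bound uses their idea of a telescoping softmax potential.

Our lower bound uses the Beta prior and integration by parts from the fingerprinting argument of Steinke and Ullman (2017) for a single private selection. What is new is a way to charge selections at different scales to one user.

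In related work, Cohen et al. (2026) construct a function for which continual privacy conflicts with retroactivity, a different restriction on the use of history.

## 4 Tight Bounds for the Bandit Setting

### 4.1 Lower Bounds

We represent the rewards of arm $j$ by a *stack* $z=(z_1,z_2,\dots)$, where $z_i$ is the reward of its $i$th pull. The stacks of the other arms are held fixed. Given a transcript, let $n_t$ be the number of pulls of $j$ before round $t$.

Group privacy bounds the log-likelihood ratio of two stacks by $\epsilon$ times the number of entries in which they differ. Pooling gives a stronger bound, in which each round is divided by the number of differences seen *so far*.

**Lemma 3 (Harmonic group privacy).** *Let an $\epsilon$-DP algorithm pool the window $(a,b]$ of arm $j$. Let $z\le z'$ be stacks that agree in their first $a$ entries. For a transcript, put*
$$d_t=\sum_{i\le n_t}(z_i'-z_i),\qquad \ell_t=\ln\frac{p_t(y_t\mid y_{1:t-1},z)}{p_t(y_t\mid y_{1:t-1},z')}.$$
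*If $n_T\le b$, then*
$$\sum_{t\le T:\ d_t\ge1}\frac{\ell_t}{d_t}\le\epsilon .$$

**Proof.** Assume $z\ne z'$, and let $D_i=\sum_{l\le i}(z_l'-z_l)$. For $u\in[0,1)$ define
$$z_i^u=z_i+\lfloor uD_i\rfloor-\lfloor uD_{i-1}\rfloor .$$
This is a binary stack between $z$ and $z'$. At the first index where $z$ and $z'$ differ we have $D_i=1$, so $z^u_i=0$. Let $z^{u+}$ be $z^u$ with this entry changed to $1$. For the fixed transcript, $z^u$ and $z^{u+}$ are realized by tables that differ in at most one row.

Rounds with $d_t=0$ have the same density under both stacks. Consider a round with $d_t\ge1$ and a stack that agrees with $z$ in its first $a$ entries. By pooling, $\ln p_t$ equals a function $f_t(k)$ of the amount $k$ by which the sum of the first $n_t$ entries exceeds that of $z$. Privacy therefore gives
$$\sum_{t\le T:\ d_t\ge1}\Big[f_t(\lfloor ud_t\rfloor)-f_t(\lfloor ud_t\rfloor+1)\Big]\le\epsilon .$$
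For uniform $u$, the integer $\lfloor ud_t\rfloor$ is uniform on $\{0,\dots,d_t-1\}$. The $t$th term therefore averages to $(f_t(0)-f_t(d_t))/d_t=\ell_t/d_t$. ∎

**Theorem 4.** *Fix $\epsilon>0$, a consistent anytime $\epsilon$-DP algorithm, an instance, and a suboptimal arm $j$. Then $N_j(2^k)=\Omega(k)$, and there is $k_0$ such that every pooled window $(a,b]$ of arm $j$ satisfies*
$$\sum_{k\ge k_0:\ a\le4N_j(2^k)\le b}\ \frac1{\mathcal R_j(2^k)}\ \le\ 640\,\epsilon . \tag{2}$$

**Proof sketch.** Compare the instance with one in which arm $j$ is slightly better than the best arm. Consistency requires each doubling of time to add a constant amount of KL divergence between the two transcripts. At time $2^k$, the coupled stacks differ in about $\Delta_jN_j(2^k)$ observed entries. By Lemma 3, that doubling uses about $1/\mathcal R_j(2^k)$ of the window's budget $\epsilon$. Appendix B.1 gives the full proof.

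**Corollary 5.** *Consider a consistent anytime $\epsilon$-DP algorithm and any instance.*

*(a) If the algorithm is cumulative, then (1) holds. Consequently $\mathcal R(T)/\ln T\to\infty$, and $\mathcal R(T)/(\ln T\ln\ln T)$ is unbounded.*

*(b) If $\mathcal R(T)=O(\ln T)$, there is a constant $\rho$ such that every pooled window $(a,b]$ of a suboptimal arm has $b\le\rho(a+1)$.*

*(c) If the algorithm follows the schedule $b_i=\rho^i$ for $i\ge1$, with an integer $\rho\ge2$, then*
$$\limsup_{T\to\infty}\frac{\mathcal R(T)}{\ln T}\ge\frac{(K-1)\ln\rho}{640\,\epsilon}.$$

**Proof.** (a) Apply (2) to the window $(0,\infty)$. The terms $1/\mathcal R(2^k)$ are nonincreasing and summable, so $k/\mathcal R(2^k)\to0$. The last claim follows because $\sum_k1/(k\ln k)$ diverges.

(b) There are constants with $ck\le4N_j(2^k)\le Ck$ for all $k\ge k_1$, where $k_1\ge k_0$. The sum in (2) includes every $k$ between $\max\{k_1,a/c\}$ and $b/C$, and its terms are $\Omega(1/k)$. Hence $\ln(b/(a+1))$ is bounded above.

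(c) If the limit superior is finite, let $C$ exceed it, so that $\mathcal R(2^k)\le Ck$ for large $k$. For each suboptimal arm, the values $4N_j(2^k)$ with $k\le n$ lie in at most $\ln n/\ln\rho+O(1)$ windows. Sum (2) over these windows and over the arms. By Cauchy–Schwarz, $\sum_j1/\mathcal R_j\ge(K-1)^2/\mathcal R$, so
$$\frac{(K-1)^2}{C}\big(\ln n-O(1)\big)\le640\,\epsilon\,(K-1)\Big(\frac{\ln n}{\ln\rho}+O(1)\Big).$$
Let $n\to\infty$. ∎

### 4.2 Checkpoint-UCB

The following variant of Anytime-Lazy-UCB shows that these bounds are tight.

> **Algorithm 1: Checkpoint-UCB**
>
> **Input:** budgets $\epsilon_0,\epsilon_1,\dots$ and a reset schedule, possibly with no resets.
>
> 1. Pull each arm once.
> 2. When the pull count of arm $j$ reaches $2^r$, let $o_r$ be the number of its pulls since the last reset before $2^r$. With no resets, $o_r=2^r$. Set $r_j=r$, and publish in the next message
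> $$\tilde\mu_j=\big(\text{total of these }o_r\text{ rewards}+\mathrm{Lap}(1/\epsilon_r)\big)/o_r .$$
> 3. In round $t>K$, pull an arm maximizing $\tilde\mu_j+B_{r_j}(t)$, where
> $$B_r(t)=\sqrt{3\ln t/o_r}+3\ln t/(\epsilon_ro_r).$$

**Theorem 6.** *For suitable inputs, Algorithm 1 is $\epsilon$-DP and has each of the following guarantees on every instance.*

*(a) Let $g>0$ be nondecreasing with $\sum_{k\ge1}1/g(2^k)<\infty$. There is an anytime cumulative version with regret $O(g(T))$.*

*(b) If $T$ is known, there is a cumulative version with regret $O(\ln T)$.*

*(c) For $\rho=2^q$, there is an anytime version that follows the schedule $b_i=\rho^i$ and has regret*
$$O\Big(\sum_{j:\Delta_j>0}\frac{\ln T}{\Delta_j}+\frac{K\ln\rho\,\ln T}{\epsilon}\Big).$$

*The constants in (a) and (b) may depend on the instance and on $\epsilon$. The constant in (c) is absolute.*

The proof is in Appendix B.2. Together, Corollary 5(a) and Theorem 6(a) give an exact criterion. For nondecreasing $g(T)=O(T^{3/4})$, an anytime cumulative $\epsilon$-DP algorithm with regret $O(g(T))$ on all instances exists if and only if $\sum_k1/g(2^k)<\infty$.

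**Remark.** Pure privacy is essential here, as the interval algorithm of Tossou and Dimitrakakis (2016) already suggests. Run Algorithm 1 without resets and with noise uniform on $[-w_r,w_r]$, where $w_r=2^{1+3r/4}/\delta$. Replace the last term of $B_r$ by $w_r/2^r$. One reward changes the transcript by at most $\sum_r1/(2w_r)\le\delta$ in total variation, and the new term tends to zero as $r$ grows. By the argument of Appendix B.2, this anytime cumulative algorithm is $(0,\delta)$-DP with regret $O(\ln T)$.

## 5 Matching Upper and Lower Bounds Under Full Information

In this section $\epsilon\le1$, $T\ge2\ln K/\epsilon$, and $H=\min\{\epsilon T/\ln K,\,1/\epsilon\}$. Let $S_j(n)$ be the total reward of action $j$ in the first $n$ rounds. The natural cumulative algorithm divides its budget among the epochs.

> **Algorithm 2: Cumulative-Softmax**
>
> Put $\eta=\epsilon/(4(9+\log_2H))$ and $\eta_n=\min\{\eta,\sqrt{\ln K/n}\}$. Start with any fixed action. For each power of two $n$ with $\ln K/\epsilon\le n<T$, draw $J$ with probability proportional to $\exp(\eta_nS_J(n))$, and play it in rounds $n+1,\dots,2n$.

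**Theorem 7.** *Algorithm 2 is cumulative and $\epsilon$-DP. Its regret is*
$$O\Big(\sqrt{T\ln K}+\frac{\ln K\,\ln(2H)}{\epsilon}\Big).$$

The proof is in Appendix C.1. The next theorem shows that no cumulative algorithm avoids dividing the budget, even adaptively.

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. Let $m\ge1$ be an integer with*
$$K\ge2^{m+2},\qquad\epsilon\le m^{-3},\qquad T\ge2^m\log_2K/\epsilon .$$
*For every cumulative $\epsilon$-DP algorithm, there is an instance with $\Delta_{\min}\ge c\,8^{-m}/\ln K$ on which*
$$\mathcal R(T)\ge c\,\frac{m\ln K}{\epsilon}.$$

**Proof sketch.** We use a random version of the doubling gap instance. It has $m$ brackets of gaps, and halving the gap divides the number of actions by $2^\beta$, where $\beta\approx\log_2K/m$. Let $M_i$ measure how sensitive the transcript is to the total of one action in bracket $i$. The proof has three parts.

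1. One early user can shift an action in every bracket at once, so $\sum_iM_i=O(\epsilon)$.
2. For a cumulative algorithm, the influence of a later user is a difference of two values of the early user's influence. A martingale argument then bounds every user's influence in bracket $i$ by $M_i$.
3. Fingerprinting shows that getting past bracket $i$ costs regret about $\beta/M_i$.

Summing over brackets gives $\beta m^2/\epsilon$. The second part is the one that fails for forgetful algorithms. Appendix C.2 gives the full proof.

**Corollary 9.** *(a) If $K\ge\max\{4,1/\epsilon\}$, the minimax regret of cumulative $\epsilon$-DP algorithms is*
$$\Theta\Big(\sqrt{T\ln K}+\frac{\ln K\,\ln(2H)}{\epsilon}\Big).$$

*(b) Let $\Delta$ be below a small absolute constant, with $\max\{\epsilon,1/K\}\le\Delta\le(\ln K)^{-2}$, and let $T\ge\log_2K/(\epsilon\Delta)$. Over instances with $\Delta_{\min}\ge\Delta$, every cumulative $\epsilon$-DP algorithm has worst-case regret $\Omega(\ln K\,\ln(1/\Delta)/\epsilon)$. The optimum over all $\epsilon$-DP algorithms is $O(\ln K/\epsilon)$.*

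**Proof.** (a) The upper bound is Theorem 7. For $K\ge4$ and $T\ge2\ln K/\epsilon$, every $\epsilon$-DP algorithm has worst-case regret $\Omega(\sqrt{T\ln K}+\ln K/\epsilon)$ (Mourtada and Gaïffas, 2019, Proposition 4; Hu et al., 2021). This settles the case of bounded $H$. For large $H$, apply Theorem 8 with $m=\lfloor\frac12\log_2H\rfloor$.

(b) Apply Theorem 8 with $m=\lfloor\frac18\log_2(1/\Delta)\rfloor$. Then $c\,8^{-m}/\ln K\ge c\Delta^{7/8}\ge\Delta$. The last claim is the bound $O(\ln K/\Delta_{\min}+\ln K/\epsilon)$ of Cesari and Colomboni (2026). ∎

## 6 Conclusion

Under pure differential privacy, the full posterior is not an adequate state for an online learner. In bandits, it excludes anytime logarithmic regret. Under full information, it costs the logarithm that appears in the bounds of Hu et al. A posterior sampling algorithm can reach the optimal rates only if it restarts its posterior or keeps some other secret about the past.

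Two questions remain. First, when $\ln K$ is much smaller than $\ln H$, Theorem 8 gives only $\Omega(\ln^2K/\epsilon)$, and we do not know the exact full information rate. Second, we do not know how much of the full information separation survives under approximate privacy.

---

# Appendix

## A Useful Facts

**Fact 1 (Hoeffding and Laplace tails).** Let $S$ be a sum of $n$ independent variables in $[0,1]$. Then $\mathbb P(|S-\mathbb ES|\ge u)\le2e^{-2u^2/n}$ and $\mathbb Ee^{\eta(S-\mathbb ES)}\le e^{\eta^2n/8}$. Also, $\mathbb P(|\mathrm{Lap}(b)|>ub)=e^{-u}$.

**Fact 2 (Maximal inequality).** Let $V_i\ge0$ be i.i.d. with mean $\gamma>0$. Then $\mathbb P\big(\sup_nn^{-1}\sum_{i\le n}V_i>4\gamma\big)\le1/4$. This is Doob's inequality for the reverse martingale of averages.

**Fact 3 (Data processing).** For every event $E$, we have $\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\ge\mathbb P(E)\ln(1/\mathbb P'(E))-\ln2$.

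## B Proofs for the Bandit Setting

### B.1 Proof of Theorem 4

**Step 1: A coupling.** Choose $\gamma\in(\Delta_j,2\Delta_j]$ with $\mu_j+\gamma<1$. The alternative instance raises the mean of arm $j$ to $\mu_j+\gamma$, which makes $j$ optimal.

Couple the two stacks of arm $j$ through i.i.d. pairs $Z_i\le Z_i'$ with $\Pr(Z_i\ne Z_i')=\gamma$. Use the same stacks for the other arms. By Fact 2, the event
$$G=\Big\{\sum_{i\le n}(Z_i'-Z_i)\le4\gamma n\ \text{ for all }n\Big\}$$
has probability at least $3/4$. Let $\mathbb P$ and $\mathbb P'$ be the joint laws of all stacks and the transcript, conditioned on $G$, when the algorithm runs on $Z$ and on $Z'$ respectively. They have the same marginal on the stacks. Expectations below are under $\mathbb P$.

Put $h_k=4N_j(2^k)$. Let $E_k$ be the event that $j$ is pulled at most $h_k$ times in the first $2^k$ rounds. Markov's inequality and $\Pr(G)\ge3/4$ give $\mathbb P(E_k)\ge2/3$.

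By consistency, $h_k\le2^{k-1}$ for large $k$. On the alternative instance, $E_k$ then forces regret at least $(\gamma-\Delta_j)2^{k-1}$. Consistency on that instance gives $\mathbb P'(E_k)=O(2^{-k/4})$. Since $\frac23\cdot\frac14\ln2>\frac1{10}$, there is $k_0\ge1$ such that
$$\mathbb P(E_k)\ln\frac1{\mathbb P'(E_k)}-\ln2\ge\frac k{10}\qquad(k\ge k_0). \tag{3}$$
This $k_0$ does not depend on any window.

**Step 2: Privacy limits information.** Fix a pooled window $(a,b]$. Let $Z''$ agree with $Z$ in the first $a$ entries and with $Z'$ afterwards. Define $d_t$ and $\ell_t$ as in Lemma 3 for the pair $(Z,Z'')$. By group privacy, $|\ell_t|\le2\epsilon t$.

Let $\kappa_t$ be the conditional expectation of $\ell_t$ given the stacks and $Y_{1:t-1}$. It is a KL divergence, so $\kappa_t\ge0$. It vanishes when $d_t=0$, and in particular when $n_t\le a$. Define the nondecreasing function
$$I(v)=\mathbb E\sum_{t\ge1}\kappa_t\,\mathbf 1\{n_t\le\min(v,b)\}.$$

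Apply Lemma 3 up to the last round $t\le T$ with $n_t\le b$, and take expectations. Given the stacks, $n_t$ and $d_t$ are determined before round $t$, so each $\ell_t$ may be replaced by $\kappa_t$. On $G$ we have $d_t\le4\gamma n_t$. Letting $T\to\infty$ and using $1/n=\int_n^\infty v^{-2}dv$ gives
$$\int_a^\infty\frac{I(v)}{v^2}\,dv=\mathbb E\sum_{t:\ a<n_t\le b}\frac{\kappa_t}{n_t}\le4\epsilon\gamma . \tag{4}$$

**Step 3: Consistency requires information.** Suppose $k\ge k_0$ and $h_k\le b$. Let $\tau$ be the first round at whose end $j$ has been pulled more than $h_k$ times, or $2^k$ if that is earlier. The event $E_k$ is determined by time $\tau$, and $n_t\le h_k$ for all $t\le\tau$.

On $G$, the stacks $Z''$ and $Z'$ differ in at most $4\gamma a$ entries. By group privacy,
$$\ln\frac{P_\tau(Y\mid Z)}{P_\tau(Y\mid Z')}\le\sum_{t\le\tau}\ell_t+4\epsilon\gamma a .$$
The expectation of the left side is the KL divergence between the stopped versions of $\mathbb P$ and $\mathbb P'$. Fact 3 and (3) give
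$$\frac k{10}\le I(h_k)+4\epsilon\gamma a . \tag{5}$$

Every algorithm pools the empty window $a=b=\lceil h_k\rceil$, for which $I=0$. So (5) gives $N_j(2^k)=\Omega(k)$.

**Step 4: Combining the bounds.** Let $\mathcal K=\{k\ge k_0:a\le h_k\le b\}$ and $C(v)=|\{k\in\mathcal K:h_k\le v\}|$. If $C(v)\ge1$, the largest $k$ that it counts is at least $C(v)$. By (5),
$$C(v)/10\le I(v)+4\epsilon\gamma a\qquad(v\ge a).$$
Integrate against $v^{-2}$ over $(a,\infty)$. The last term contributes at most $4\epsilon\gamma$, so (4) yields
$$\frac1{10}\sum_{k\in\mathcal K}\frac1{h_k}\le8\epsilon\gamma\le16\epsilon\Delta_j .$$
Since $h_k=4N_j(2^k)$, this is (2). ∎

### B.2 Proof of Theorem 6

**Privacy.** Fix a transcript. Changing one row changes at most one observed reward. In the likelihood, this affects only the Laplace densities at that arm's checkpoints in the same window. The density at checkpoint $r$ changes by a factor of at most $e^{\epsilon_r}$. So the algorithm is $\epsilon$-DP whenever the budgets in each window sum to at most $\epsilon$.

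**A regret bound.** We follow Auer et al. (2002) and Hu et al. (2021). Suppose that $2B_r(T)<\Delta_j$ for all $r\ge r^*$, where $r^*\ge0$. We claim that
$$N_j(T)\le2^{r^*}+O(1). \tag{6}$$

Draw all stacks and noise variables in advance. By Fact 1, a given arm's estimate at checkpoint $r$ has error above $B_r(t)$ with probability at most $3t^{-3}$.

Suppose $j$ is pulled in round $t\le T$ after at least $2^{r^*}$ earlier pulls. Then such an error occurs for $j$ or for the best arm, at some checkpoint $r\le\log_2t$. This has probability at most $6(1+\log_2t)t^{-3}$, which is summable. This proves (6).

**(a)** Use no resets. Put $c_r=1+|\{k\ge1:g(2^k)\le2^r\}|$. Then
$$\sum_{r\ge0}c_r2^{-r}\le2+2\sum_k1/g(2^k)<\infty .$$
We can therefore choose positive $\lambda_r\uparrow\infty$ such that the budgets $\epsilon_r=\lambda_rc_r2^{-r}$ sum to $\epsilon$.

For large $T$ with $2^k\le T<2^{k+1}$, put $r^*=\lceil\log_2g(2^k)\rceil$. Every $r\ge r^*$ has $c_r\ge k+1\ge\ln T$, and so
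$$B_r(T)\le\sqrt{3(k+1)/g(2^k)}+3/\lambda_{r^*}.$$
Both terms tend to zero, the first because $1/g(2^k)$ is nonincreasing and summable. By (6), $N_j(T)\le2g(T)+O(1)$ for large $T$.

**(b)** Use no resets and assume $T\ge3$. Put $r_0=\lceil\log_2\ln T\rceil$ and $\epsilon_r=\epsilon/(4(1+|r-r_0|)^2)$. These budgets sum to at most $\epsilon$. For $s\ge0$,
$$B_{r_0+s}(T)\le\sqrt{3\cdot2^{-s}}+12(1+s)^22^{-s}/\epsilon .$$
This is below $\Delta_j/2$ for all $s$ beyond a threshold that does not depend on $T$. By (6), $N_j(T)=O(\ln T)$.

**(c)** Each window contains at most $q+1$ checkpoints, so take $\epsilon_r=\epsilon/(q+1)$. We have $o_r\ge2^{r-1}$. Thus (6) applies with
$$2^{r^*}=O\Big(\frac{\ln T}{\Delta_j^2}+\frac{q\ln T}{\epsilon\Delta_j}\Big).$$
Multiply by $\Delta_j$ and sum over the arms. ∎

## C Proofs for the Full Information Setting

### C.1 Proof of Theorem 7

In each round the algorithm either repeats its last action or samples using the current totals. So it is cumulative.

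The draw at time $n$ is an exponential mechanism and is $2\eta_n$-DP (McSherry and Talwar, 2007). At most $9+\log_2H$ draws have $n<256\ln K/\epsilon^2$, and their parameters sum to at most $\epsilon/4$. The remaining parameters sum to at most $(\epsilon/16)/(1-2^{-1/2})\le\epsilon/4$. By composition, the algorithm is $\epsilon$-DP.

The rounds before the first draw cost at most $2\ln K/\epsilon$. Put $\Phi(s)=\ln\sum_je^{-s\Delta_j}$, which is nonincreasing with values in $[0,\ln K]$. Put $G_j=S_j(n)-n\max_i\mu_i$. Given the rewards, Jensen's inequality for the draw at time $n$ gives
$$\frac{\eta_nn}2\,\mathbb E[\Delta_J\mid S(n)]\le\ln\sum_je^{\eta_nG_j+\eta_nn\Delta_j/2}-\ln\sum_je^{\eta_nG_j}.$$
By concavity of the logarithm and Fact 1, the first term on the right has expectation at most $\Phi(\eta_nn/2)+\eta_n^2n/8$. By convexity of log-sum-exp, the subtracted term has expectation at least $\Phi(\eta_nn)$. Hence
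$$n\,\mathbb E\Delta_J\le\frac2{\eta_n}\big[\Phi(\eta_nn/2)-\Phi(\eta_nn)\big]+\frac{\eta_nn}4 .$$
Over the consecutive powers of two with $\eta_n=\eta$, the first terms telescope to at most $2\ln K/\eta$. Every other term is $O(\sqrt{n\ln K})$, and these sum to $O(\sqrt{T\ln K})$. ∎

### C.2 Proof of Theorem 8

Regret is nondecreasing in time, so we may take $T=\lceil2^m\log_2K/\epsilon\rceil$. Put $L=m^2$. Then $\epsilon L\le1$ and $\epsilon^2L\le\epsilon/m$. All constants hidden by $O(\cdot)$ in this proof are absolute.

**Step 1: Perturbing the first rounds.** Let $x$ be a table for rounds $L+1,\dots,T$, and let $z\in\{0,\dots,L\}^K$. Run the algorithm on zero rewards in the first $L$ rounds. In each round $s>L$, give it the totals $z+\sum_{L<i<s}x(i)$. Let $Q_t(z,x)$ be the resulting likelihood of $y_{1:t}$, with $y$ suppressed from the notation.

Let $w$ be any block of $L$ rows with column sums $z$. Since the algorithm is cumulative,
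$$Q_t(z,x)=P_t(y\mid w,x)\,\frac{P_{\min(t,L)}(y\mid0)}{P_{\min(t,L)}(y\mid w)} .$$
This identity has three consequences.

1. If $v\in\{0,1\}^K$ and both $z$ and $z+v$ lie in $\{0,\dots,L\}^K$, they are the column sums of blocks that differ in one row. So $Q_t(z+v,x)/Q_t(z,x)\in[e^{-2\epsilon},e^{2\epsilon}]$.
2. By group privacy, any two values $Q_t(z,x)$ and $Q_t(z',x)$ are within a factor $e^{2\epsilon L}=1+O(\epsilon L)$.
3. By group privacy, $Q_t(z,x)$ is within a factor $e^{2\epsilon L}\le e^2$ of $P_t(y\mid w',x)$ for every block $w'$.

Let $\mathbb E_z$ denote the average over $z\in\{0,\dots,L-1\}^K$, and put $\bar Q_t(x)=\mathbb E_zQ_t(z,x)$. We call the process with likelihoods $\bar Q_t$ the *perturbed algorithm*. By the third consequence, its regret is at most $e^2$ times that of the original algorithm. It suffices to bound its regret from below.

Define
$$D_{j,t}(z)=Q_t(z+e_j,x)-Q_t(z,x),\qquad\Lambda_{j,t}=\frac{\mathbb E_zD_{j,t}(z)}{\bar Q_t(x)} .$$
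By the first two consequences, $D_{j,t}(z)=O(\epsilon)\bar Q_t(x)$. For fixed $x$, the variable $\Lambda_{j,t}$ is a difference of two likelihood ratios with respect to $\bar Q_t(x)$. It is therefore a martingale in $t$ under the perturbed algorithm.

**Lemma 10.** *For every table $x$, every transcript, and every set $V$ of at most $m$ actions, $\sum_{j\in V}|\Lambda_{j,T}|=O(\epsilon)$.*

**Proof.** Split $V$ according to the sign of $\Lambda_{j,T}$. It suffices to bound the signed sum over a set $\{j_1,\dots,j_p\}$ with $p\le m$. Put $v_i=e_{j_1}+\dots+e_{j_i}$ and $v_0=0$. Then
$$\sum_{i=1}^p\mathbb E_zD_{j_i,T}(z+v_{i-1})=\mathbb E_z\big[Q_T(z+v_p,x)-Q_T(z,x)\big]=O(\epsilon)\bar Q_T(x).$$
The laws of $z$ and $z+v_{i-1}$ are within $m/L$ in total variation. Replacing $z+v_{i-1}$ by $z$ therefore changes each summand by $O(\epsilon m/L)\bar Q_T(x)$. The total change is $O(\epsilon m^2/L)\bar Q_T(x)=O(\epsilon)\bar Q_T(x)$. ∎

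**Lemma 11.** *Let $L<u<t$. Suppose $x_j(u)=0$, and let $x'$ be $x$ with this entry changed to $1$. With $\Lambda$ evaluated at $x$,*
$$\bar Q_t(x')-\bar Q_t(x)=\bar Q_t(x)\big[\Lambda_{j,t}-\Lambda_{j,u}+O(\epsilon/m)\big].$$

**Proof.** Put $r_s(z)=Q_s(z+e_j,x)/Q_s(z,x)=1+O(\epsilon)$. Changing $x$ to $x'$ leaves the rounds up to $u$ unaffected, and it adds $e_j$ to the totals in every later round. Hence
$$Q_t(z,x')=Q_t(z,x)\,\frac{r_t(z)}{r_u(z)},\qquad\frac{r_t}{r_u}-1=(r_t-1)-(r_u-1)+O(\epsilon^2).$$
By definition, $\mathbb E_z[Q_t(z,x)(r_t(z)-1)]=\bar Q_t(x)\Lambda_{j,t}$. Also,
$$Q_t(z,x)(r_u(z)-1)=\frac{Q_t(z,x)}{Q_u(z,x)}D_{j,u}(z)=\frac{\bar Q_t(x)}{\bar Q_u(x)}\big(1+O(\epsilon L)\big)D_{j,u}(z).$$
This averages to $\bar Q_t(x)[\Lambda_{j,u}+O(\epsilon^2L)]$. Finally, $\epsilon^2L\le\epsilon/m$. ∎

**Step 2: The random instance and its brackets.** Put $\beta=\log_2K/(m+2)\ge1$. Draw $\xi_1,\dots,\xi_K$ independently with density $\beta s^{\beta-1}$ on $(0,1)$, and set $\mu_j=(1-\xi_j)/2$. The gap of action $j$ is $(\xi_j-\min_l\xi_l)/2$.

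Put $\theta_i=2^{1-i}$ and define the brackets
$$\mathcal J_i=\{j:\theta_i/2<\xi_j\le\theta_i\}\quad(1\le i<m),\qquad\mathcal J_m=\{j:\xi_j\le\theta_m\}.$$
From now on, expectations are over $\xi$, the rewards and the perturbed algorithm.

Let $A_{j,t}(\xi)=\Pr(J_t=j\mid\xi)$, which is a polynomial in $\xi$. Differentiating the product law of the rewards and applying Lemma 11 gives
$$\frac{\partial A_{j,t}}{\partial\mu_j}=\sum_{L<u<t}\mathbb E\Big[\mathbf 1\{J_t=j\}\big(\Lambda_{j,t}-\Lambda_{j,u}+O(\epsilon/m)\big)\ \Big|\ \xi,\ X_j(u)=0\Big].$$
We have $\Pr(X_j(u)=0\mid\xi)\ge1/2$ and $|d\mu_j/d\xi_j|=1/2$. Therefore
$$\Big|\frac{\partial A_{j,t}}{\partial\xi_j}\Big|\le\sum_{L<u<t}\mathbb E\Big[\mathbf 1\{J_t=j\}\big(|\Lambda_{j,t}|+|\Lambda_{j,u}|+C_0\epsilon/m\big)\ \Big|\ \xi\Big]$$
for an absolute constant $C_0\ge1$.

Sum over $j\in\mathcal J_i$, noting that at most one indicator is nonzero. Given $\xi$ and the rewards, $\max_{j\in\mathcal J_i}|\Lambda_{j,s}|$ is a submartingale in $s$, with an empty maximum equal to zero. Hence
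$$\mathbb E\sum_{j\in\mathcal J_i}\Big|\frac{\partial A_{j,t}}{\partial\xi_j}\Big|\le(t-1)M_i,\qquad M_i:=2\,\mathbb E\max_{j\in\mathcal J_i}|\Lambda_{j,T}|+\frac{C_0\epsilon}m . \tag{7}$$
Apply Lemma 10 to one maximizer from each nonempty bracket. This gives $\sum_iM_i=O(\epsilon)$. Put $\widetilde M_i=\sum_{l\ge i}2^{i-l}M_l$. For an absolute constant $C_1$,
$$\widetilde M_i\ge\epsilon/m,\qquad\sum_{i=1}^m\widetilde M_i\le C_1\epsilon . \tag{8}$$

**Step 3: Fingerprinting at each scale.** Fix $i$ and let $\varphi(s)=\max\{0,1-s/\theta_i\}$. The function $s^\beta\varphi(s)$ vanishes at $0$ and at $1$. Integration by parts in $\xi_j$ gives
$$\mathbb E\big[(\beta\varphi(\xi_j)+\xi_j\varphi'(\xi_j))A_{j,t}\big]=-\mathbb E\Big[\xi_j\varphi(\xi_j)\frac{\partial A_{j,t}}{\partial\xi_j}\Big].$$
For every $s\ne\theta_i$, we have $\beta\varphi(s)+s\varphi'(s)\ge\beta-(\beta+1)s/\theta_i$. Also, $\xi_j\varphi(\xi_j)$ vanishes outside the brackets $\mathcal J_l$ with $l\ge i$, and it is at most $\theta_l$ on $\mathcal J_l$. Summing over $j$ and using (7),
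$$\beta-(\beta+1)\frac{\mathbb E\xi_{J_t}}{\theta_i}\le(t-1)\sum_{l\ge i}\theta_lM_l=(t-1)\theta_i\widetilde M_i .$$
Put $\tau_i=\beta/(2\theta_i\widetilde M_i)$. Since $\beta\ge1$, it follows that $\mathbb E\xi_{J_t}\ge\theta_i/4$ whenever $t-1\le\tau_i$.

The variables $U_j=\xi_j^\beta$ are independent and uniform on $(0,1)$. By Jensen's inequality,
$$\mathbb E\min_j\xi_j\le K^{-1/\beta}=\theta_m/8 .$$
Thus $\mathbb E\Delta_{J_t}\ge\theta_i/16$ whenever $t-1\le\tau_i$. The $\theta_i$ halve at each step, so
$$\mathbb E\Delta_{J_t}\ge\frac1{32}\sum_{i=1}^m\theta_i\,\mathbf 1\{t-1\le\tau_i\}.$$
By (8), $\tau_i\le\beta m2^m/(4\epsilon)\le T$. Summing over $t\le T$ and using Cauchy–Schwarz with (8),
$$\mathbb E\sum_{t\le T}\Delta_{J_t}\ge\frac1{32}\sum_i\theta_i\tau_i=\frac\beta{64}\sum_i\frac1{\widetilde M_i}\ge\frac{\beta m^2}{64C_1\epsilon}.$$
We have $\beta m^2\ge m\log_2K/3$. By Step 1, the original algorithm has average regret at least $c_1m\ln K/\epsilon$, for an absolute constant $c_1>0$.

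**Step 4: The minimum gap.** Let $U_{(1)}<U_{(2)}$ be the two smallest $U_j$, and let $p\in(0,1/2)$. The ratio $U_{(1)}/U_{(2)}$ is uniform on $(0,1)$. So with probability at least $1-2p$, both $U_{(1)}\ge p/K$ and $U_{(1)}/U_{(2)}\le1-p$ hold. On this event,
$$2\Delta_{\min}=U_{(2)}^{1/\beta}\Big(1-\big(U_{(1)}/U_{(2)}\big)^{1/\beta}\Big)\ge(p/K)^{1/\beta}\,\frac p\beta\ge\frac{p^2\,2^{-m-2}}{\beta}.$$
Take $p=c_22^{-m}$ for a small absolute constant $c_2$. The remaining instances contribute at most $2pT\le c_1\ln K/(2\epsilon)$ to the average regret. Hence some instance has both $\Delta_{\min}=\Omega(8^{-m}/\ln K)$ and regret at least $c_1m\ln K/(2\epsilon)$. ∎
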